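# The Two-Sided Provenance Horizon: How Much Text Any Watermark Needs Under Memoryless Editing

Claude

*Autonomous unpublished manuscript*

## Abstract

Marking rules for generated text ask three things of a watermark: it should rarely accuse third-party writing, rarely miss its own edited output, and barely change the model. Zhao et al. (2026) proved that these demands conflict below a length they call the provenance horizon. Their bound depends on a contraction ratio specific to the watermark, and it stays bounded as the miss rate tends to zero. We determine the horizon over all watermarks, for every i.i.d. token source and every memoryless edit channel. The answer is a single-token formula. Its relative error vanishes as the false-positive rate α and the miss rate β tend to zero, uniformly in the distortion budget γ. Under resampling that keeps each token with probability $c$, every watermark needs on the order of

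$$\frac{\ln(1/\alpha)+\ln(1/c)\ln(1/\beta)}{c\,\gamma}$$

tokens. At small budgets, suitable sources attain this order for all $c$ and all $\alpha,\beta\le 1/8$. We find the exact constant in two limits: small error rates, and heavy editing at fixed error rates. The new horizon exceeds earlier scheme-independent bounds by an unbounded factor.

## 1 Introduction

Article 50 of the EU Artificial Intelligence Act requires generated text to be marked detectably. Many outputs are short, and many are edited before anyone checks them. A provider therefore needs to know the least length at which some watermark can meet a given pair of error targets.

Zhao et al. (2026) formalize this question as the *regulated-provenance triad*: false-positive rate at most α, miss rate at most β after editing, and KL distortion at most γ per token. Their main theorem says that the triad forces

$$L\ \ge\ L^*=\frac1{\eta\gamma}\ln\frac1{1-(1-\alpha-\beta)^2},\tag{1}$$

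where η is the fraction of the given watermark's divergence that survives editing. They match the order $1/(\eta\gamma)$ for an i.i.d. green list under token resampling.

This leaves the best possible watermark undetermined. A designer can change η by changing the scheme, so a bound for all schemes must use the worst-case η. A single contraction ratio also describes only the average surviving evidence. A small miss rate requires evidence to survive unlucky edits as well.

We replace η by a family of coefficients, each of which lets the editor behave atypically at a stated price. This family determines the horizon. Throughout, $a=\ln(1/\alpha)$ and $b=\ln(1/\beta)$.

**Contributions.**

- We prove a **finite-length bound** that contains (1) and tensorizes over arbitrary dependent watermarks (Theorem 1).
- We identify the **horizon to first order** for every memoryless model (Theorems 2 and 4). The error term does not depend on γ or on the ratio $a/b$. Under resampling it does not depend on the vocabulary either.
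- We give a **closed-form horizon under resampling** (Theorem 3), and show that it is tight up to universal constants (Theorem 5). We obtain exact constants for small errors and for heavy editing.
- We **close the gap for balanced green lists**, the setting of Zhao et al.'s matching bound. As $\gamma\to0$ and then $\alpha,\beta\to0$, the horizon is asymptotic to $(\sqrt a+\sqrt{(1-\eta)b})^2/(\eta\gamma)$ (Corollary 2).

## 2 Related Work

**Length and distortion bounds.** Write $d(u\|v)$ for the binary KL divergence. Without edits, the case $\eta=1$ of (1) is due to Cai et al. (2026). He, Xu et al. (2026) sharpen the required divergence to $d(1-\beta\|\alpha)$ and attain it by reweighting the detection region. Our construction likewise conditions the model on a set. Combining their result with the contraction step of Zhao et al. gives

$$L\ \ge\ d(1-\beta\|\alpha)/(\eta\gamma).\tag{2}$$

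This is the strongest earlier bound we know for the triad, and we use it as the baseline. It never exceeds $a/(\eta\gamma)$.

**Other limits on watermarking.** For schemes related to the green list of Kirchenbauer et al. (2023), Zhao et al. and Delbianco et al. (2026) give sufficient lengths proportional to $(\sqrt a+\sqrt b)^2$. Huang et al. (2023) and He, Liu et al. (2026) characterize optimal power when distortion is measured on the key-averaged text law, which is a different constraint. Merhav and Sabbag (2008) study both error exponents for embedding in a given covertext, with restricted detectors.

**Converses on product spaces.** Tilting a channel and applying Chebyshev's inequality is the method of Shannon, Gallager and Berlekamp (1967). Related exponent problems arise in distributed testing (Han and Kobayashi, 1989) and in isoperimetry (Ahlswede and Zhang, 1999; Yu, 2022). Those works treat errors that are exponentially small in the length. Here $L$ may be arbitrarily large compared with $a$ and $b$, so even a loss of $\ln L$ is too much. We avoid it with a bounded family of stopping rules.

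**Reverse hypercontractivity.** Our coefficients are entropic forms of reverse hypercontractive inequalities (Borell, 1982; Beigi and Nair, 2016). Liu, van Handel and Verdú (2020) used such inequalities for converses. Mossel, Oleszkiewicz and Sen (2013) proved vocabulary-free versions for resampling. The scalar reduction and the second-derivative test in Appendix D follow their proof. They note that the test can be optimized and, as we recall, record a logarithmic gain at exponent zero. We claim no novelty for that device.

## 3 Problem Formulation

Alphabets are finite. Let $Q$ be the law of unwatermarked text on $\mathcal X^L$ and let $\mathcal E$ be the edit channel. A scheme draws a key $k$ from a countable set, generates text from a law $P_k$, and flags an edited text $y$ with probability $\varphi_k(y)$. Assume $\alpha,\beta,\gamma>0$ and $\alpha+\beta<1$.

**Definition 1 (Triad).** A scheme satisfies the triad at length $L$ if

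$$\mathbb E_k\mathbb E_{\mathcal E\circ Q}\,\varphi_k\le\alpha,\qquad \mathbb E_k\mathbb E_{\mathcal E\circ P_k}(1-\varphi_k)\le\beta,\qquad \mathbb E_k\mathrm{KL}(P_k\|Q)\le L\gamma .$$

With a single key, these are the conditions of Zhao et al. Averaging over keys admits more schemes and so strengthens a lower bound.

**Definition 2 (Memoryless model).** Here $Q=q^{\otimes L}$ and $\mathcal E=W^{\otimes L}$, where $q$ and $q'=qW$ have full support. The laws $P_k$ remain arbitrary. Let $L_{\min}$ be the least length at which some scheme satisfies the triad.

Padding with unwatermarked tokens makes every length above $L_{\min}$ feasible. Imposing the budget on every prefix does not change $L_{\min}$. Indeed, by Han's inequality for relative entropy, some coordinate can always be dropped without raising the per-token divergence, so the coordinates can be reordered suitably.

The *resampling channel* is $W(y|x)=c\,\mathbf 1\{y=x\}+\rho\,q(y)$, where $c=1-\rho\in(0,1)$. We write $\ell=\ln(1/c)$.

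**Definition 3 (Robust evidence).** For $r>0$ and a token law $p$, put

$$J_r(p)=\min_V\ \big\{\mathrm{KL}(pV\|q')+r\,\mathbb E_{x\sim p}\mathrm{KL}\big(V(\cdot|x)\,\|\,W(\cdot|x)\big)\big\},$$

where $V$ ranges over channels. With $(w_i)$ ranging over finite probability vectors, put

$$C_r(\gamma)=\sup\Big\{\sum_i w_iJ_r(p_i):\ \sum_i w_i\mathrm{KL}(p_i\|q)\le\gamma\Big\},\qquad \eta_r=\sup_{p\ne q}\frac{J_r(p)}{\mathrm{KL}(p\|q)}.$$

The channel $V$ describes an atypical run of the editor, charged at rate $r$ for its improbability. The quantity $J_r$ is nondecreasing in $r$, and taking $V=W$ gives

$$0\le J_r(p)\le\mathrm{KL}(pW\|q')\le\mathrm{KL}(p\|q).$$

The function $C_r$ is concave and nondecreasing, with $C_r(\gamma)\le\eta_r\gamma\le\gamma$. Giving most of the weight to $p_i=q$ shows that $C_r(\gamma)/\gamma\to\eta_r$ as $\gamma\to0$.

**The error parameter.** Let $w_0$ be the least positive entry of $W$ and $q'$. Let $\rho_0\ge0$ be the largest number with $W(y|x)\ge\rho_0q'(y)$ for all $x,y$. Fix any $\Lambda\ge\min\{\ln(1/w_0),\,2\ln(1/\rho_0)\}$ and set

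$$\Gamma=2+\Lambda,\qquad \varepsilon=\big(\Gamma/\min(a,b)\big)^{1/3}.$$

Under resampling we take $\Lambda=2\ln(1/\rho)$, whatever the vocabulary.

## 4 The Impossibility Theorems

Define the binary Rényi divergence

$$\Delta_r=-(1+r)\ln\Big[\alpha^{\frac1{1+r}}(1-\beta)^{\frac r{1+r}}+(1-\alpha)^{\frac1{1+r}}\beta^{\frac r{1+r}}\Big].$$

**Theorem 1 (Finite-length horizon).** *Suppose a scheme satisfies the triad at length $L$, and let $r>0$.*

*(i) For arbitrary $Q$ and $\mathcal E$ and a single key, compute $\eta_r(P_k)=J_r(P_k)/\mathrm{KL}(P_k\|Q)$ by treating the whole text as one token. Then $L\ge\Delta_r/(\eta_r(P_k)\gamma)$.*

*(ii) In the memoryless model, $L\ge\Delta_r/C_r(\gamma)\ge\Delta_r/(\eta_r\gamma)$.*

We have $\eta_r(P_k)\le\eta$. The squared Bhattacharyya coefficient is at most $1-\mathrm{TV}^2$, so $\Delta_1\ge-\ln(1-(1-\alpha-\beta)^2)$. Thus $r=1$ implies (1), and $r\to\infty$ implies (2). The proof is in Appendix B.

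Theorem 1 can still lose a constant factor. The next theorem removes that loss.

**Theorem 2 (Two-sided horizon).** *In the memoryless model, define*

$$L^\sharp=\inf_{r>0}\ \frac{\ln(1/\alpha)+r\ln(1/\beta)}{C_r(\gamma)}.\tag{3}$$

*If $\varepsilon\le1/20$, every scheme satisfying the triad has $L\ge(1-12\varepsilon)L^\sharp$.*

*Proof sketch (full proof in Appendix C).* Along a generated text, tilt each edit by the channel that is optimal for the current next-token law. Lower $r$ until the tilt costs just under $b$ nats. The detector must still fire with constant probability, since otherwise the miss rate on this text would be too large. Calibration then requires about $a$ nats of evidence to remain. The text therefore carries robust evidence of about $a+rb$. The right $r$ depends on the text, but $O(\varepsilon^{-3})$ predictable tilting rules serve all texts at once. ∎

**Theorem 3 (Resampling horizon).** *For the resampling channel, the supremum of $\eta_r$ over all vocabularies and all $q$ is*

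$$\bar\eta_r=\sup_{z>0,\ u>0,\ u\ne1}\frac{1-z^{-r}-r\rho(z-1)-ru\ln(cz+\rho)}{u\ln u-u+1}\ \le\ \frac{cr}{r+\ell}.\tag{4}$$

*For every $q$, every scheme satisfying the triad has*

$$L\ \ge\ \sup_{r>0}\frac{\Delta_r}{\bar\eta_r\gamma}\ \ge\ \Big(1-\frac{\ln2}a-\frac{\ln2}b\Big)\frac{a+\ell b}{c\gamma}.\tag{5}$$

The proof is in Appendix D. The worst-case KL contraction of resampling over all $q$ and all watermarks is $c$, so the scheme-independent reading of (1) and (2) has $\eta=c$. For $\alpha,\beta\le1/8$, the bound (5) is at least $(1+\ell b/a)/3$ times either of them. This factor is unbounded as $\beta\to0$, and also as $c\to0$ at fixed error rates.

**Corollary 1 (Autoregressive text).** *Let $Q$ be any law on $\mathcal X^L$, generated as $G(U_1,\dots,U_L)$ from i.i.d. finite-valued seeds. Suppose the editor draws seeds conditionally on the text, resamples each with probability ρ, and regenerates the text. Then every scheme satisfying the triad obeys (5).*

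*Proof.* Lift $P_k$ to the seeds using the same conditional law that the editor uses. This preserves its divergence from the unwatermarked law. The detector $\varphi_k\circ G$ has the same two error rates, so Theorem 3 applies. ∎

## 5 Matching Bound and Computed Frontier

**Theorem 4 (Achievability).** *In the memoryless model with $\varepsilon\le1/20$,*

$$(1-12\varepsilon)L^\sharp\ \le\ L_{\min}\ \le\ (1+7\varepsilon)L^\sharp .$$

*The upper bound uses one key, and the miss probability is at most β for each text the scheme can generate.*

The scheme conditions $Q$ on an additive score reaching $a+rb$. The detector thresholds a second additive score at $a$ (Appendix E).

**The price of provenance.** Under resampling, let Π be the infimum of $\mathbb E_k\mathrm{KL}(P_k\|Q)$ over all $q$, all lengths, and all schemes that meet both error targets. By padding, $\Pi=\lim_{\gamma\to0}\gamma\inf_qL_{\min}$. Hence $\Pi/\gamma$ is the best horizon of the form constant$/\gamma$ that holds for every source.

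**Theorem 5 (Sharpness under resampling).**

*(i) For all $\alpha,\beta\le1/8$ and all $c\in(0,1)$,*

$$\frac{a+\ell b}{3c}\le\Pi\le\frac{30(a+\ell b)}c .$$

*(ii) For fixed α and β, as $c\to0$,*

$$\Pi=(1+o(1))\,(1-\alpha)\ln\frac{1-\alpha}\beta\cdot\frac{\ln(1/c)}c .$$

*(iii) Let $F=\inf_{r>0}(a+rb)/\bar\eta_r$. If $\varepsilon\le1/20$, then $(1-12\varepsilon)F\le\Pi\le(1+7\varepsilon)F$.*

**Corollary 2 (Balanced green lists).** *Under resampling, let the green tokens have $q$-mass $1/2$. Restrict to schemes for which $P_k/Q$ depends only on the sequence of colors. Put $\eta=c^2$ and*

$$F_{1/2}=\big(\sqrt a+\sqrt{(1-\eta)b}\,\big)^2/\eta .$$

*If $\varepsilon\le1/20$, then $\gamma L_{\min}\ge(1-12\varepsilon)F_{1/2}$ for every γ, and $\limsup_{\gamma\to0}\gamma L_{\min}\le(1+7\varepsilon)F_{1/2}$.*

Both results are proved in Appendix F. For $\alpha=\beta\to0$ and small budgets, Zhao et al. place the horizon between 1 and 4 in units of $a/(\eta\gamma)$. Corollary 2 gives the value $(1+\sqrt{1-\eta})^2$.

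**The frontier.** Table 1 evaluates (5) at the operating point of Zhao et al. Each new entry is $s\Delta_r/(r\gamma)$, where criterion (12) of Appendix D certifies $\bar\eta_r\le r/s$.

| Kept fraction $c$ | Bound (1) | Bound (2) | Theorem 3 | $(r,s)$ | Two sides of (12) |
|---|---|---|---|---|---|
| 0.8 | 135 | 262 | **286** | (4, 6.1) | 0.083 < 0.096 |
| 0.5 | 216 | 418 | **658** | (2, 8.2) | 0.239 < 0.266 |
| 0.2 | 538 | 1045 | **2735** | (1, 24) | 0.662 < 0.693 |

Table 1: Lengths necessary for every watermark under resampling, rounded up, at $\alpha=0.01$, $\beta=0.05$, $\gamma=0.02$. Bounds (1) and (2) use $\eta=c$.

## 6 Discussion

**Why one contraction coefficient is not enough.** Consider redaction, which keeps each token with probability $c$ and otherwise blanks it. Its token-level KL contraction is $c$, the same as the worst case for resampling. At $n$ positions, forbid a token set of mass $a/(cn)$, and flag any text that shows no forbidden token there. The miss rate is zero and the false-positive rate is $(1-a/n)^n\le\alpha$. The divergence tends to $a/c$ as $n\to\infty$. So no bound that sees the channel only through this coefficient can contain the term $\ell b/c$. That term arises because resampling can create evidence against the watermark.

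**Where the i.i.d. green list loses.** Its green count fluctuates during generation and again during editing. Conditioning on the count removes the first source of misses. This is why $b$ becomes $(1-\eta)b$ in Corollary 2.

## 7 Conclusion

For memoryless sources and edits, the provenance horizon is (3) to first order. Under resampling, calibration costs on the order of $\ln(1/\alpha)/c$ nats, and coverage adds on the order of $\ln(1/c)\ln(1/\beta)/c$ nats.

## Limitations

The condition $\varepsilon\le1/20$ is far from practical error rates, so Theorems 2 and 4 should be read as asymptotic statements. Theorems 1, 3 and 5(i) apply at practical rates. We do not determine Π exactly when α, β and $c$ are all fixed.

The constructions know $q$ and $W$, and the upper bounds in Theorem 5 choose $q$. Dependent text is covered only by Theorem 1(i) and Corollary 1, whose editor may change more than a ρ fraction of the tokens. We prove no scheme-independent bound for general paraphrase. As in Zhao et al., distortion is measured given the key, so key-deterministic samplers have large γ.

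## A Optimal Tilts

We use the Donsker–Varadhan inequality (DV): $\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\ln\sum_{x\in\operatorname{supp}P}Q(x)e^{g(x)}$. Write $Wf(x)=\sum_yW(y|x)f(y)$.

**Lemma 1.** *For each $p$ and $r>0$, there are a minimizer $V$ in Definition 3 and a function $j$ on $\operatorname{supp}p$ with the following properties.*

*(a) For $x\in\operatorname{supp}p$, the laws $V(\cdot|x)$ and $W(\cdot|x)$ have the same support, and on it*

$$\ln\frac{pV(y)}{q'(y)}+r\ln\frac{V(y|x)}{W(y|x)}=j(x).\tag{6}$$

*In particular, $\mathbb E_pj=J_r(p)$.*

*(b) If $\kappa>0$ and $J_r(p')\le\theta+\kappa\,\mathrm{KL}(p'\|q)$ for all $p'$, then $\sum_{x\in\operatorname{supp}p}q(x)e^{(j(x)-\theta)/\kappa}\le1$.*

*(c) $\ln(V/W)\le\Lambda$ and $j\le(1+r)\Lambda$.*

*(d) If $W>0$, then $J_r(p)=\max_{f>0}\{-r\,\mathbb E_p\ln Wf-\ln\mathbb E_{q'}f^{-r}\}$.*

*Proof.* (a) The objective is convex and continuous on the compact set of channels $V\ll W$. If $V(y|x)=0<p(x)W(y|x)$, its derivative in the direction of $W$ is $-\infty$. A minimizer therefore has the stated support, and (6) is its Lagrange condition.

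(b) Let $p'\ll p$ and $V'\ll W$. Average (6) under $p'(x)V'(y|x)$ and apply Gibbs' inequality to both terms. Minimizing over $V'$ gives $\mathbb E_{p'}j\le J_r(p')$. Now take $p'\propto qe^{j/\kappa}$ on $\operatorname{supp}p$.

(d) For any $V$ and $f>0$, DV gives

$$\mathrm{KL}(pV\|q')\ge-r\,\mathbb E_{pV}\ln f-\ln\mathbb E_{q'}f^{-r},$$

$$\mathrm{KL}(V(\cdot|x)\|W(\cdot|x))\ge\mathbb E_{V(\cdot|x)}\ln f-\ln Wf(x).$$

Together these prove "≥". For equality take $f=(pV/q')^{-1/r}$ with $V$ optimal. Then $\mathbb E_{q'}f^{-r}=1$, and (6) reads $V(y|x)=W(y|x)f(y)e^{j(x)/r}$. Summing over $y$ gives $j=-r\ln Wf$.

(c) Both logarithms in (6) are at most $\ln(1/w_0)$, which settles one case. Now suppose $\rho_0>0$ and take $f$ as in (d). Jensen's inequality gives $\mathbb E_{q'}f\ge1$, so $Wf\ge\rho_0$ and $j\le r\ln(1/\rho_0)$. Since $\mathbb E_pj\ge0$,

$$q'(y)f(y)^{-r}=f(y)\sum_xp(x)W(y|x)e^{j(x)/r}\ge\rho_0f(y)q'(y).$$

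Thus $f\le1/\rho_0$, and $V/W=f/Wf\le\rho_0^{-2}$. ∎

**Lemma 2.** *If $Z\le\Lambda$ and $\mathbb Ee^{-Z}\le1$, then $\mathbb EZ^2\le\Gamma\,\mathbb EZ$.*

*Proof.* For $z\le0$ we have $e^{-z}-1+z\ge z^2/2$. For $z\ge0$ we have $e^{-z}-1+z\ge z^2/(2+z)$, because $(2+z)e^{-z}\ge2-z$. Hence $Z^2\le\Gamma(e^{-Z}-1+Z)$. Take expectations. ∎

**Sequential tilting.** Write $\omega=(k,x)$ and $p_t=P_k(\cdot|x_{<t})$. Let each channel $V_t$ be determined by $(k,x_{<t})$. Let $M$ be the law that draws ω from the scheme and then draws $y_t\sim V_t(\cdot|x_t)$ independently. Put

$$A=\sum_t\ln\frac{p_tV_t(y_t)}{q'(y_t)},\qquad Z_t=\ln\frac{V_t(y_t|x_t)}{W(y_t|x_t)}.$$

Define a second law $N$ as follows. Draw $k$. At step $t$, draw $y_t\sim q'$, and then draw $x_t$ with probability $p_t(x_t)V_t(y_t|x_t)/p_tV_t(y_t)$. If the denominator vanishes, draw $x_t$ from $p_t$. By construction,

$$(k,y)\text{ has the null law under }N,\qquad M=e^AN\ \text{ on }\operatorname{supp}M.\tag{7}$$

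## B Proof of Theorem 1

Let the actual error rates be $\alpha'\le\alpha$ and $\beta'\le\beta$. Put $u=(1-\alpha-\beta)/(1-\alpha'-\beta')$ and replace φ by $u\varphi+\alpha-u\alpha'$. This detector takes values in $[0,1]$ and has error rates exactly α and β. Gibbs' variational formula gives

$$\Delta_r=\min_{\nu\in[0,1]}\{d(\nu\|\alpha)+r\,d(\nu\|1-\beta)\}.$$

For (i), take any channel $V$ on whole texts. Let ν be the detection probability when $V$ edits watermarked text. By data processing, the two divergences in Definition 3 are at least $d(\nu\|\alpha)$ and $d(\nu\|1-\beta)$. Thus $\Delta_r\le J_r(P_k)\le\eta_r(P_k)L\gamma$.

For (ii), let $V_t$ be optimal for $(p_t,r)$, and put $\nu=\mathbb E_M\varphi$. Data processing and (7) give $d(\nu\|\alpha)\le\mathbb E_MA$. Comparing $M$ with the true edited law gives $d(\nu\|1-\beta)\le\mathbb E_M\sum_tZ_t$. Hence

$$\Delta_r\le\sum_t\mathbb EJ_r(p_t)\le\sum_t\mathbb E\,C_r(\mathrm{KL}(p_t\|q))\le LC_r(\gamma),$$

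by concavity and the chain rule. ∎

## C Full Proof of Theorem 2

**Step 1: schedules.** Set $r_i=(\varepsilon a/b)(1+\varepsilon)^i$ for $0\le i\le I$, where $I$ is the least integer with $(1+\varepsilon)^I\ge\varepsilon^{-2}$. Since $1+\varepsilon\ge2^\varepsilon$ and $\varepsilon\le1/20$, we have $I\le\varepsilon^{-2}$.

Let $(V_{t,i},j_{t,i})$ be given by Lemma 1 for $(p_t,r_i)$, and put

$$B_{t,i}=\mathrm{KL}\big(V_{t,i}(\cdot|x_t)\,\|\,W(\cdot|x_t)\big)\in[0,\Lambda].$$

A *schedule* is a pair $\sigma=(i,n)$ with $1\le i\le I$ and $0\le n\le n_*=\lceil1/\varepsilon\rceil$. At time $t$ it uses index $i-1$ if $\sum_{t'<t}B_{t',i-1}<n\varepsilon b$, and index $i$ otherwise. This choice is determined by $(k,x_{<t})$.

Let $B^\sigma(\omega)$ and $j^\sigma(\omega)$ be the sums over $t$ of the selected $B_{t,\cdot}$ and $j_{t,\cdot}(x_t)$. Let $r(t)$ be the selected rate. Write $\mathbb E^\sigma_\omega$ for expectation over the tilted edits given ω. By (6),

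$$A=j^\sigma-\sum_tr(t)Z_t.\tag{8}$$

There are $S\le2\varepsilon^{-3}$ schedules. Since $\min(a,b)\ge2\varepsilon^{-3}$,

$$\lambda:=\ln(8S/\varepsilon)\le4\ln(2/\varepsilon)\le2/\varepsilon\le\varepsilon\min(a,b).$$

List the schedules in the order $(I,0),\dots,(I,n_*),(I-1,0),\dots,(1,n_*)$. *If $B^\sigma<b$, the next schedule $\sigma'$ has $B^{\sigma'}\le B^\sigma+2\varepsilon b$.* There are two kinds of move to check.

- From $(i,n)$ to $(i,n+1)$, the index changes only at times when the running sum lies in $[n\varepsilon b,(n+1)\varepsilon b)$. The terms $B_{t,i-1}$ at those times total at most $\varepsilon b+\Lambda\le2\varepsilon b$.
- If $\sigma=(i,n_*)$ and $B^\sigma<b$, then σ never switches index on ω. It therefore coincides there with $(i-1,0)$.

**Step 2: a good text.** The function $C_{r_i}$ is concave and nondecreasing, vanishes at zero, and lies below the identity. Take a supporting line at γ, and raise its slope slightly if the slope is zero. This gives $\theta_i\ge0$ and $\kappa_i\in(0,1]$ with

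$$J_{r_{i-1}}(p)\le J_{r_i}(p)\le\theta_i+\kappa_i\mathrm{KL}(p\|q)\ \text{ for all }p,\qquad \theta_i+\kappa_i\gamma\le C_{r_i}(\gamma)+\varepsilon a/L.$$

Apply Lemma 1(b) at the times $L,L-1,\dots,1$ in turn. For each key and each $\sigma=(i,n)$, this yields

$$\sum_{x\in\operatorname{supp}P_k}Q(x)\,e^{(j^\sigma-L\theta_i)/\kappa_i}\le1.$$

Let $U(\omega)$ be the maximum of zero and the $S$ exponents $(j^\sigma-L\theta_i)/\kappa_i$. By DV, $\mathbb EU\le L\gamma+\ln(S+1)\le L\gamma+\lambda$.

By (7), each σ satisfies $\mathbb E\,\mathbb E^\sigma_\omega[e^{-A}(\varphi_k+\alpha)]\le2\alpha$. Markov's inequality now shows that, with probability at least $1-2\varepsilon$, the pair ω satisfies

$$\mathbb E_{W^{\otimes L}(\cdot|x)}(1-\varphi_k)\le\frac\beta\varepsilon,\qquad \mathbb E^\sigma_\omega[e^{-A}(\varphi_k+\alpha)]\le\frac{2S\alpha}\varepsilon\ \text{ for all }\sigma.\tag{9}$$

Since $U\ge0$, some such ω has $(1-2\varepsilon)U\le L\gamma+\lambda$. Fix this ω. For every $\sigma=(i,n)$ it satisfies

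$$(1-2\varepsilon)j^\sigma\le L(\theta_i+\kappa_i\gamma)+\lambda\le LC_{r_i}(\gamma)+2\varepsilon a.\tag{10}$$

**Step 3: an affordable tilt leaves evidence.** Suppose $\sigma=(i,n)$ has $B^\sigma\le(1-3\varepsilon)b$. Given ω, the $Z_t$ are independent with nonnegative means summing to $B^\sigma$. By Lemma 2, their variances sum to at most $\Gamma b\le\varepsilon^2b^2$.

Apply Chebyshev's inequality to $\sum Z_t$ and to $\sum r(t)Z_t$, and use (8). This gives an event $T$ of probability at least $1/2$ on which

$$\sum_tZ_t\le(1-\varepsilon)b,\qquad A\le j^\sigma-r_{i-1}B^\sigma+2\varepsilon r_ib.$$

Change measure back to $W^{\otimes L}$ and use the first part of (9):

$$\mathbb E^\sigma_\omega[(1-\varphi_k)\mathbf 1_T]\le e^{(1-\varepsilon)b}\beta/\varepsilon\le e^{-\lambda}/\varepsilon\le1/4.$$

So $\mathbb E^\sigma_\omega[\varphi_k\mathbf 1_T]\ge1/4$. The second part of (9) then forces the upper bound on $A$ to be at least $a-\lambda$. Therefore

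$$j^\sigma\ge(1-\varepsilon)a+r_{i-1}B^\sigma-2\varepsilon r_ib.\tag{$*$}$$

**Step 4: choosing the schedule.** We show that some $\sigma=(i,n)$ has $j^\sigma\ge(1-8\varepsilon)(a+r_ib)$.

- *Every schedule has $B^\sigma\le(1-3\varepsilon)b$.* Take $\sigma=(1,0)$. The claim follows from $(*)$ and $r_1b\le2\varepsilon a$.
- *The first schedule $\sigma=(I,0)$ has $B^\sigma>(1-3\varepsilon)b$.* By (9) and Jensen's inequality, $\mathbb E^\sigma_\omega A\ge-\lambda$. So (8) gives $j^\sigma\ge(1-3\varepsilon)r_Ib-\varepsilon a$. The claim follows because $a\le\varepsilon r_Ib$.
- *Neither holds.* Then some σ has $B^\sigma\le(1-3\varepsilon)b<B^{\sigma'}$. Step 1 gives $B^\sigma\ge(1-5\varepsilon)b$. The claim follows from $(*)$ and $r_{i-1}\ge(1-\varepsilon)r_i$.

Combining the claim with (10) gives $LC_{r_i}(\gamma)\ge(1-12\varepsilon)(a+r_ib)$. Hence $L\ge(1-12\varepsilon)L^\sharp$. ∎

## D Proof of Theorem 3

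**Step 1: rare tokens.** Give a token set mass $g$ under $q$ and mass $ug$ under $p$, with $p/q$ constant on the set and on its complement. Let $f=z$ on the set and $f=1$ elsewhere. As $g\to0$,

$$\mathrm{KL}(p\|q)=g(u\ln u-u+1)+O(g^2).$$

The expression in Lemma 1(d) equals $g$ times the numerator in (4), plus $O(g^2)$. Hence $\bar\eta_r\le\sup_q\eta_r\le1$. Taking $z<1$ and $u$ large shows that $\bar\eta_r>0$.

**Step 2: a scalar inequality.** Let $r>-1$ with $r\ne0$, and let $s>0$ with $s\ge r$. Negative $r$ is needed only in Appendix F. Consider the condition

$$(cz+\rho)^{-s}\le1+\tfrac sr(z^{-r}-1)+s\rho(z-1)\quad\text{for all }z>0.\tag{P}$$

It implies that, for every $q$ and every $f>0$,

$$\mathbb E_q(Wf)^{-s}\le(\mathbb E_qf^{-r})^{s/r}.\tag{11}$$

To see this, normalize $\mathbb E_qf=1$, so that $Wf=cf+\rho$. Average (P) at $z=f$, and use the tangent inequality $1+\frac sr(t-1)\le t^{s/r}$, valid when $s/r\ge1$ or $s/r<0$.

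For $r>0$, (11) and DV give

$$-s\,\mathbb E_p\ln Wf-\tfrac sr\ln\mathbb E_qf^{-r}\le\mathrm{KL}(p\|q).$$

So (11) implies $\eta_r\le r/s$, by Lemma 1(d).

Moreover, $\sup_{u>0}\{ut-(u\ln u-u+1)\}=e^t-1$. With $t=-s\ln(cz+\rho)$, this shows that (P) is equivalent to $\bar\eta_r\le r/s$ when $r>0$. Taking $s=r/\bar\eta_r$ proves $\sup_q\eta_r=\bar\eta_r$.

**Step 3: a test for (P).** The two sides of (P) agree to first order at $z=1$. Comparing second derivatives, (P) holds if

$$\frac{(cz+\rho)^{s+2}}{z^{r+2}}\ge\frac{(s+1)c^2}{r+1}\quad\text{for all }z>0.\tag{P$'$}$$

The weighted AM–GM inequality gives $cz+\rho\ge z^\nu e^{-d(\nu\|c)}$ for $\nu\in[0,1]$. So it suffices that

$$(s+2)\,d\Big(\frac{r+2}{s+2}\,\Big\|\,c\Big)\le\ln\frac{r+1}{(s+1)c^2}.\tag{12}$$

**Step 4: the choice $s=(r+\ell)/c$ for $r>0$.** We have $(cz+\rho)^{r/c}\ge z^r$. Also $(s+1)c^2/(r+1)\le c(\ell+c)$, because $\ell+c\ge1$. For (P′) it remains to show

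$$(cz+\rho)^{\ell/c+2}/z^2\ge c(\ell+c).$$

Put $v=z/(cz+\rho)\in(0,1/c)$ and $\xi=\ell/\rho$. The logarithmic mean inequalities give $1\le\xi\le c^{-1/2}$, and by definition $\xi=\ell+c\xi$. From $\ln t\ge1-1/t$ we get $\ln(cz+\rho)\ge c(v-1)/\rho$. The left side above is therefore at least $e^{\xi(v-1)}/v^2$. This function decreases until $v=2/\xi$ and then increases.

If $2/\xi\ge1/c$, its infimum over $(0,1/c)$ is $c^2e^{\ell/c}\ge c(c+\ell)$.

Otherwise its minimum is $c\xi\cdot\xi e^{2-c\xi}/4$, and $c\xi\le\min(\xi^2/2,1/\xi)$. On $[1,\infty)$, the function $\xi\exp(2-\min(\xi^2/2,1/\xi))$ is least at $\xi=2^{1/3}$, where it exceeds 4.2. So the minimum is at least $c\xi\ge c(\ell+c)$. This proves the inequality in (4).

**Step 5: the horizon.** The first inequality in (5) is Theorem 1(ii). For the second, take $r=a/b$. Both terms inside the logarithm defining $\Delta_r$ are then at most $e^{-a/(1+r)}$, so

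$$\Delta_r\ge a-(1+r)\ln2=a\Big(1-\frac{\ln2}a-\frac{\ln2}b\Big).$$

Also $\Delta_r\ge0$, and (4) gives $1/\bar\eta_r\ge(a+\ell b)/(ac)$. ∎

## E Proof of Theorem 4

The lower bound is Theorem 2. For the upper bound, fix $r$ with $C_r(\gamma)>0$ and put $T=a+rb$. Then $(1+r)\Gamma\le\varepsilon^3T$.

For fixed laws $p_i$, choosing the weights in $C_r(\gamma)$ is a linear program with two constraints. Two laws therefore suffice. Take a feasible pair $p_1,p_2$ with weights $w_1,w_2$ and value $C>0$, and let $(V_i,j_i)$ be given by Lemma 1.

Put $n=(1+2\varepsilon)T/C$. Since $C\le\gamma$ and $C\le(1+r)\Lambda$, we have $n\gamma\ge T\ge2\varepsilon^{-3}$ and $n\ge\varepsilon^{-3}$.

**The generator.** Assign $\lfloor w_in\rfloor$ positions to $p_i$, and write $i(t)$ for the assignment. Let $\tilde P$ be the resulting product law, so $\mathrm{KL}(\tilde P\|Q)\le n\gamma$. Put

$$j(x)=\sum_tj_{i(t)}(x_t),\qquad G=\{x\in\operatorname{supp}\tilde P:\ j(x)\ge T\}.$$

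Under $\tilde P$, the mean μ of $j$ lies between $(1+2\varepsilon-2\varepsilon^3)T$ and $(1+2\varepsilon)T$.

By (6), $j_i/(1+r)$ is a convex combination of two log-likelihood ratios. Convexity of the exponential gives $\mathbb E_{p_i}e^{-j_i/(1+r)}\le1$. Lemmas 1(c) and 2 then give $\operatorname{Var}j\le(1+r)\Gamma\mu\le\varepsilon^3T\mu$. By Chebyshev's inequality, $\tilde P(G)\ge1-\varepsilon$.

Let $P=Q(\cdot\mid G)$. Data processing gives $n\gamma\ge\tilde P(G)\ln(1/Q(G))-\ln2$. Therefore

$$\mathrm{KL}(P\|Q)=\ln\frac1{Q(G)}\le\frac{n\gamma+\ln2}{1-\varepsilon}\le(1+3\varepsilon)n\gamma.$$

Padding to length $\lceil(1+3\varepsilon)n\rceil\le(1+7\varepsilon)T/C$ meets the distortion budget.

**The detector.** Flag $y$ when

$$A(y)=\sum_t\ln\frac{p_{i(t)}V_{i(t)}(y_t)}{q'(y_t)}\ge a.$$

Under the null, $\mathbb Ee^A=1$, so the false-positive rate is at most α.

Fix $x\in G$. By (6), a miss implies $\sum_tZ_t>(j(x)-a)/r\ge b$. Under the true edit channel, $\mathbb Ee^{\sum Z_t}=1$, so this has probability at most β.

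Let $C\to C_r(\gamma)$ and take the infimum over $r$. ∎

## F Proofs of Theorem 5 and Corollary 2

**Part (i).** Apply (5) with γ equal to the scheme's actual per-token divergence. Its prefactor is at least $1/3$, which gives the lower bound. For the upper bound there are two cases.

*Case $c\le1/2$.* Put $n=\lceil8b/c\rceil\le8.25\,b/c$, and take a token of mass $g=\frac c{2e}e^{-2a/(nc)}$. Emit this token $n$ times, and flag a text that contains at least $nc/2$ copies. By the Chernoff bounds, the miss rate is at most $e^{-nc/8}\le\beta$ and the false-positive rate is at most $(2eg/c)^{nc/2}=\alpha$. Since $\ell\ge\ln2$, the divergence is

$$n\ln(2e/c)+2a/c\le(2a+29\ell b)/c.$$

*Case $c>1/2$.* Let $q$ be uniform on $\{\pm1\}$, and put

$$S(x)=n^{-1/2}\sum_{i\le n}x_i,\qquad t=\big(\sqrt{2a}+\sqrt{2(1-c^2)b}\,\big)/c.$$

Condition $Q$ on $S(x)\ge t$, and flag when $S(y)\ge\sqrt{2a}$. Hoeffding's inequality gives a false-positive rate of at most α.

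Without the conditioning, $(S(X),S(Y))$ converges as $n\to\infty$ to a standard Gaussian pair with correlation $c$. Write $\bar\Phi$ for the Gaussian tail. The limiting miss rate is at most $\bar\Phi(\sqrt{2b})\le\beta/2$. Using $1-c^2\le2\ell$ and $a>2$, the limiting divergence is

$$-\ln\bar\Phi(t)\le t^2+2\le(9a+16\ell b)/c.$$

**Part (ii), lower bound.** Fix $\tau,\delta\in(0,1)$ with $(1-\alpha)^{1/\tau}>\beta$. Take $r=-\tau$ and $s+2=(1-\delta)\ell/c$.

For small $c$ we have $(r+2)/(s+2)<c$. The left side of (12) is then at most $(s+2)\ln(1/\rho)=(1-\delta+o(1))\ell$, while the right side is $(1-o(1))\ell$. So (11) holds for small $c$. With $\|f\|_v=(\mathbb Ef^v)^{1/v}$, it reads $\|Wf\|_{-s}\ge\|f\|_\tau$.

This inequality tensorizes. For two factors,

$$\|W_1W_2f\|_{-s}\ge\big\|\,\|W_2f\|_{\tau;x_1}\big\|_{-s;x_2}\ge\big\|\,\|W_2f\|_{-s;x_2}\big\|_{\tau;x_1}\ge\|f\|_\tau ,$$

where the middle step is the reverse Minkowski inequality with exponent $-\tau/s$. Induction gives any number of factors, and continuity extends the result to nonzero $f\ge0$.

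Let key $k$ have error rates $\alpha_k,\beta_k$ and divergence $K_k$. Put $w_k=(1-\alpha_k)^{1/\tau}$ and $f=1-\varphi_k$. Since $f^\tau\ge f$, we have $\|f\|_\tau\ge w_k$. When $w_k>0$, DV and Jensen's inequality give

$$K_k\ge-s\,\mathbb E_{P_k}\ln W^{\otimes L}f+s\ln\|W^{\otimes L}f\|_{-s}\ge s\ln(w_k/\beta_k).$$

Hence $K_k\ge w_kK_k\ge s\,w_k\ln(w_k/\beta_k)$ for every key. The log-sum inequality gives $\mathbb E_kK_k\ge s\,w\ln(w/\beta)$, where $w=\mathbb E_kw_k\ge(1-\alpha)^{1/\tau}$. The function $w\ln(w/\beta)$ increases for $w\ge\beta$. Let $c\to0$, and then $\delta\to0$ and $\tau\to1$.

**Part (ii), upper bound.** Fix $0<\alpha'<\alpha$. Put $n=\lceil c^{-1}\ln((1-\alpha')/\beta)\rceil$, and take a token of mass $g=(\alpha-\alpha')/n$. Use two keys.

- With probability $\alpha'$, generate from $Q$ and flag every text.
- Otherwise, emit the token $n$ times and flag any text that contains it.

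The false-positive rate is at most $\alpha'+ng=\alpha$. The miss rate is at most $(1-\alpha')e^{-cn}\le\beta$. The divergence is

$$(1-\alpha')\,n\ln(1/g)=(1+o(1))(1-\alpha')\ln\frac{1-\alpha'}\beta\cdot\frac\ell c .$$

Let $\alpha'\to\alpha$.

**Part (iii).** For every $q$ and γ we have $\gamma L^\sharp\ge F$. Theorem 2, applied at the scheme's actual per-token divergence, gives the lower bound. Theorem 4 gives $\Pi\le(1+7\varepsilon)(a+rb)\gamma/C_r(\gamma)$ for all $q$, $r$ and γ. Let $\gamma\to0$, and then optimize over $q$ and $r$ using Theorem 3. ∎

**Proof of Corollary 2.** Resampling is reversible with respect to $q$, and it maps functions of the colors to functions of the colors. The edited likelihood ratio therefore depends only on the colors, which are thus sufficient. So we may take $q$ uniform on $\{\pm1\}$.

On this space, Borell's inequality states that $\|Wf\|_{-s}\ge\|f\|_{-r}$ for all $f>0$ whenever $s>r>0$ and $c^2\le(1+r)/(1+s)$ (Borell, 1982; Mossel et al., 2013, eq. (1.2)). This is (11) with $s=(1+r-\eta)/\eta$. By Step 2 of Appendix D,

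$$\eta_r\le\frac{r\eta}{1+r-\eta}.$$

For equality, let $p$ have mean $\mu\to0$, so that $\mathrm{KL}(p\|q)\sim\mu^2/2$. In Lemma 1(d), take $f(x)=1-\zeta x$ with $\zeta=c\mu/(1+r-\eta)$. Then

$$J_r(p)\ge rc\zeta\mu-\tfrac r2(1+r-\eta)\zeta^2+O(\mu^3)=\frac{r\eta}{1+r-\eta}\cdot\frac{\mu^2}2+O(\mu^3).$$

It follows that

$$\inf_{r>0}\frac{a+rb}{\eta_r}=\frac1\eta\inf_{r>0}(a+rb)\Big(1+\frac{1-\eta}r\Big)=F_{1/2}.$$

Apply Theorem 4, using $C_r(\gamma)\le\eta_r\gamma$ and $C_r(\gamma)/\gamma\to\eta_r$. ∎
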